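\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\bfseries Plateaus and sustained waves in epidemics regulated by
several adaptive contact rates: which combination rules are globally stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plateau in the number of infectives can be explained by an SIR model in
which one contact rate adapts to the prevalence. Societies, however, respond
through many groups and many measures, each with its own threshold and speed.
This paper asks when the plateau survives such heterogeneity. We let $n\ge2$
contact rates follow separate first-order monotone adaptation laws, and we let
the infection rate be a $C^2$ function $B$ of them with positive partial
derivatives. We work in the large-population limit, where the susceptibles are
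frozen. The endemic steady state, when it exists, is always locally
exponentially stable. It is shown to be globally stable for all adaptation laws
and epidemic parameters if and only if $B$ is a function of a weighted sum of
the contact rates. For every other $B$, including the product, some choice of
laws and parameters gives a stable periodic orbit that coexists with the
plateau. We also study linear relaxation when $B$ is a power mean of order $r$.
There, global stability always holds for $0\le r\le1$, and it fails for some
Monod responses when $r<0$ or $r>3$. The range $1<r\le3$ of this last problem
is left open.
\end{abstract}

\section{Introduction}
During a long epidemic, people adjust their behavior to the number of cases,
and that number often levels off well before herd immunity is reached. The
Susceptible-Infectious-Removed (SIR) model \cite{km},
\begin{equation}\label{sir}
\dot S=-c\beta SI,\qquad \dot I=c\beta SI-\gamma I,\qquad \dot R=\gamma I,
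\end{equation}
can describe such a plateau once the \emph{contact rate} $\beta$ is placed under
feedback. Al-Radhawi, Sadeghi and Sontag \cite{ass} proposed the adaptation law
\begin{equation}\label{one}
\dot\beta=-\alpha\,\big(g(\beta)-h(uI)\big),
\end{equation}
with an increasing \emph{relaxation} $g$ and a decreasing \emph{response} $h$.
In a large population $S$ is nearly constant, and the plateau is a steady state
of the fast $(I,\beta)$ system. They proved that it is globally asymptotically
stable whatever the shapes of $g$ and $h$. Since these functions are poorly
known, this generality is a main attraction of the model. The proof, like that
in \cite{sas}, treats the planar system as a damped Hamiltonian system.

Equation \eqref{one} gives the whole society one threshold and one speed. Yet
the elderly may react at a lower prevalence than the young, and masks are
adopted faster than buildings are ventilated. It is natural to give each group
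or measure its own copy of \eqref{one}, and to replace $\beta$ in \eqref{sir} by
a \emph{combination rule} $B(\beta_1,\dots,\beta_n)$. Each of these loops is
globally stabilizing when it acts alone. \emph{For which rules $B$ are they
always globally stabilizing together?}

Two bodies of earlier work bear on this question. The first concerns
\emph{behavioral epidemic models}. Oscillations are known to arise when the
endemic state loses local stability, through a sufficiently delayed memory
\cite{dm} or through subpopulations that follow different strategies
\cite{zll}. Neither mechanism is available here, because local stability is
never lost. Heterogeneous thresholds are studied in \cite{gkr}, where switches
with hysteresis are averaged, and a continuum of endemic states is globally
stable if the total response is small enough.

The second concerns \emph{structural stability criteria}. If $B$ is linear, the
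$g_i$ are linear, and all responses are multiples of one function of $I$, the
model becomes a Volterra equation of the type studied by Levin and Nohel
\cite{ln}. Different thresholds destroy this reduction to a single
nonlinearity. In logarithmic coordinates our Jacobian is sign-stable in the
sense of \cite{qr}. The nonlinear sign-stability theorem of \cite{as} does not
apply, since it needs every variable to damp itself at a sufficient rate. An
everywhere Hurwitz Jacobian is also known not to exclude periodic orbits, in
dimension four \cite{bl} and in dimension three \cite{cr}. These results do not
tell us which rules $B$ are stable.

In this work we answer the question exactly, under the regularity assumptions
of \S2. The endemic state of the fast system is globally stable for all
adaptation laws and epidemic parameters if and only if
\begin{equation}\label{ridge}
B(\beta)=\psi(w_1\beta_1+\dots+w_n\beta_n),\qquad w_i>0,\quad \psi'>0 .
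\end{equation}
Thus the stability theorem of \cite{ass} extends to any number of groups whose
contacts add up, with no restriction on their gains, thresholds or speeds. Every
other rule admits sustained waves. We then return to the linear relaxation used
for data fitting in \cite{ass}. Among power means of order $r\le1$, the plateau
is then always globally stable exactly when $r\ge0$, so that multiplying the
contact rates is the borderline case.

The model is set up in \S2, and local and global stability are treated in \S3.
We construct the waves and prove the characterization in \S4. Power means with
Monod inhibition are the subject of \S5, and \S6 is a discussion.

\section{Regulating the SIR via Several Contact Rates}
\subsection{Regulation of the contact rates}
Let $n\ge2$ and $\beta=(\beta_1,\dots,\beta_n)$. We consider
\begin{equation}\label{full}
\dot S=-cB(\beta)SI,\quad \dot I=cB(\beta)SI-\gamma I,\quad
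\dot\beta_i=-\alpha_i\big(g_i(\beta_i)-h_i(u_iI)\big),
\end{equation}
where all parameters are positive. Writing $B_i=\partial B/\partial\beta_i$, we
assume:

\noindent\textbf{(A1)} $B:(0,\infty)^n\to(0,\infty)$ is $C^2$ and every $B_i$ is
positive.\\
\textbf{(A2)} $h_i:[0,\infty)\to(0,\infty)$ is $C^1$, with $h_i'<0$ on
$(0,\infty)$.\\
\textbf{(A3)} $g_i$ is a $C^1$ bijection of $[0,\infty)$, with $g_i'>0$ on
$(0,\infty)$.

Assumptions A2 and A3 are slightly stronger than those in \cite{ass}, since we
ask for nonvanishing derivatives and for $g_i$ to be onto.

The rule $B$ depends on what the $\beta_i$ represent. Groups of susceptibles
exposed to a common pool of infectives give a weighted sum. Independent layers
of protection give a product. Barriers whose resistances add up give a harmonic
mean.

\subsection{Model reduction for large populations}
The quantity $c_s=cS$ satisfies $\dot c_s=-\varepsilon c_sB(\beta)I$, where
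$\varepsilon=c_s(0)/S(0)$. Following \cite{ass}, we let $S(0)\to\infty$ with
$c_s(0)$ fixed, so that $c_s$ becomes a parameter. With $p=\ln I$ and
$\phi_i(p)=h_i(u_ie^p)$, the \emph{fast system} is
\begin{equation}\label{fast}
\dot p=c_sB(\beta)-\gamma,\qquad
\dot\beta_i=\alpha_i\big(\phi_i(p)-g_i(\beta_i)\big).
\end{equation}
Global stability will always refer to its state space
$\mathbb R\times(0,\infty)^n$.

Let $\rho_i=g_i^{-1}\circ\phi_i$ be the contact rate that loop $i$ would settle
at if $p$ were constant. It is positive, bounded and strictly decreasing. Since
$\dot\beta_i$ has the sign of $\rho_i(p)-\beta_i$, we have
\begin{equation}\label{hull}
\beta_i(t)\in\operatorname{conv}\big(\{\beta_i(t_0)\}\cup\rho_i(p([t_0,t]))\big),
\qquad t\ge t_0 .
\end{equation}
Hence $\beta$ and $\dot p$ are bounded along each solution, and the $\beta_i$
stay away from zero on bounded time intervals. In particular, solutions exist
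for all $t\ge0$.

\section{Stability Analysis}
\subsection{Steady states of the fast system}
A steady state $(p_e,\beta^e)$ of \eqref{fast} has $I>0$ and is called
\emph{endemic}. Linearization cannot distinguish one rule from another:

\begin{proposition}\label{p.local}
Consider \eqref{fast} with A1--A3. There is at most one endemic steady state,
and there is one whenever \eqref{fast} has a periodic orbit. The Jacobian of
\eqref{fast} is Hurwitz at every point, so the endemic steady state is locally
exponentially stable whenever it exists.
\end{proposition}
\begin{proof}
Steady states correspond to zeros of the strictly decreasing function
$c_sB(\rho(p))-\gamma$. Suppose that $p$ ranges over $[p_-,p_+]$ on a periodic
orbit. At an extremum of $\beta_i$ we have $\beta_i=\rho_i(p)$, and hence
$\rho_i(p_+)\le\beta_i(t)\le\rho_i(p_-)$ for all $t$. Since $\dot p$ vanishes at
some time, $c_sB(\rho(p_+))\le\gamma\le c_sB(\rho(p_-))$. This gives a zero.

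The Jacobian at any point is the matrix of a linear system
$\dot\xi_0=\sum_i a_i\xi_i$, $\dot\xi_i=-k_i\xi_0-d_i\xi_i$, with
$a_i,k_i,d_i>0$. The function $\xi_0^2+\sum_i(a_i/k_i)\xi_i^2$ has derivative
$-2\sum_i(a_id_i/k_i)\xi_i^2$, which vanishes identically only on the zero
solution. By LaSalle's invariance principle \cite{khalil}, the matrix is Hurwitz.
\end{proof}

As we are interested in the plateau, we add:

\noindent\textbf{(A4)} The endemic steady state exists.

\subsection{Global stability of the fast system}
The energy used for $n=1$ measures the distance to the steady state. We instead
measure how far each loop lags behind its own current target. The resulting
terms are storage functions of the kind used by Angeli \cite{angeli} for
counterclockwise input-output dynamics.

\begin{theorem}\label{t.gas}
Consider \eqref{fast} with A1--A4. Suppose that
$B(\beta)=\psi\big(\sum_i z_i(\beta_i)\big)$, where $\psi$ and the $z_i$ are
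$C^2$ with positive derivatives. Suppose also that
\begin{equation}\label{cond}
F_i(\beta_i,p):=\alpha_i z_i'(\beta_i)\big(\phi_i(p)-g_i(\beta_i)\big)
\quad\text{satisfies}\quad \frac{\partial F_i}{\partial\beta_i}<0
\end{equation}
for all $i$, $\beta_i>0$ and $p\in\mathbb R$. Then the endemic steady state is
globally asymptotically stable.
\end{theorem}
\begin{proof}
Let $J_i$ be the open interval $\rho_i(\mathbb R)$, and let
$\pi_i=\phi_i^{-1}\circ g_i:J_i\to\mathbb R$ be the $C^1$ inverse of $\rho_i$.
Fix a solution.

\emph{Step 1: eventually $\beta_i\in J_i$ for all $i$.} First, $p$ cannot tend to
$+\infty$. Otherwise $\limsup\beta_j\le\rho_j(p_e+1)<\beta_j^e$ for all $j$, and
then $\limsup\dot p<0$. In the same way, $p$ cannot tend to $-\infty$.

Suppose that $\beta_i(t)\ge\sup J_i$ for all $t$. Then
$0<\alpha_i(\sup\phi_i-\phi_i(p))\le-\dot\beta_i$, so $\sup\phi_i-\phi_i(p(t))$
is integrable on $[0,\infty)$. Since $\dot p$ is bounded, this forces
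$p\to-\infty$, which is impossible. Likewise, $\beta_i(t)\le\inf J_i$ for all $t$
would force $p\to+\infty$. Hence $\beta_i$ enters $J_i$, and it stays there by
\eqref{hull}. We shift time so that all these entries have occurred by $t=0$.

\emph{Step 2: a Lyapunov function.} Put $s=\sum_iz_i(\beta_i)$, let $s_e$ be its
value at $\beta^e$, and define
\[
V=\int_{s_e}^{s}\big(c_s\psi(\sigma)-\gamma\big)\,d\sigma+\sum_iW_i,\qquad
W_i=\int_p^{\pi_i(\beta_i)}F_i(\beta_i,q)\,dq .
\]
The first term is nonnegative. So is each $W_i$, because $F_i(\beta_i,q)$ has
the sign of $\pi_i(\beta_i)-q$. The first term has time derivative
$\dot p\,\dot s=\dot p\sum_iF_i(\beta_i,p)$. This cancels the contribution of
the lower limits of the $W_i$. The upper limits contribute nothing, since
$F_i(\beta_i,\pi_i(\beta_i))=0$. Therefore
\[
\dot V=\sum_i\dot\beta_i\int_p^{\pi_i(\beta_i)}
\frac{\partial F_i}{\partial\beta_i}(\beta_i,q)\,dq .
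\]
Now $\dot\beta_i$ has the sign of $\pi_i(\beta_i)-p$, and by \eqref{cond} the
integral has the opposite sign. Hence $\dot V\le0$, with equality only if
$\beta=\rho(p)$.

\emph{Step 3: $p$ is bounded.} Let $\omega_i(p)=\int_p^{p_e}F_i(\beta_i^e,q)\,dq$.
The integrand is strictly decreasing and vanishes at $p_e$, so
$\omega_i(p)\to\infty$ as $|p|\to\infty$. Suppose that $p\ge p_e$ and
$\dot p\ge0$ at some time. Then $B(\beta)\ge B(\beta^e)$, so
$\beta_i\ge\beta_i^e$ for some $i$. For this $i$ we have $\pi_i(\beta_i)\le p_e$,
and \eqref{cond} gives
\[
W_i\ \ge\ \int_{p_e}^p-F_i(\beta_i,q)\,dq\ \ge\ \omega_i(p).
\]
If $p\le p_e$ and $\dot p\le0$, then $W_i\ge\omega_i(p)$ follows in the same way
for an $i$ with $\beta_i\le\beta_i^e$. Thus $|p-p_e|$ is decreasing whenever
$\min_i\omega_i(p)$ exceeds the initial value of $V$, and $p$ is bounded.

\emph{Step 4: convergence.} By Step 3 and \eqref{hull}, the solution stays in a
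compact subset of $\mathbb R\times\prod_iJ_i$. On a trajectory contained in
$\{\dot V=0\}$ we have $\dot\beta=0$, so $p=\pi_1(\beta_1)$ is constant too.
LaSalle's principle gives convergence to $(p_e,\beta^e)$, and
Proposition~\ref{p.local} gives Lyapunov stability.
\end{proof}

\section{The Regulated SIR as a Perturbed Hamiltonian System}
If one loop has a flat relaxation and the others are frozen, then \eqref{fast}
is Hamiltonian, as observed for $n=1$ in \cite{ass}. We will show that, unless
\eqref{ridge} holds, a second loop can feed energy into the resulting
oscillation. By a \emph{stable wave} we mean a nonconstant periodic orbit whose
nontrivial Floquet multipliers lie in the open unit disk. Such an orbit attracts
an open set of initial conditions and persists under $C^1$-small perturbations
of the model.

\subsection{An energy balance criterion}
We need the classical Poincar\'e--Pontryagin criterion \cite{pont} with stable
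filters attached, and we include its proof. Consider
\begin{equation}\label{pert}
\dot p=f(x)+\eta R_1(x,y)+O(\eta^2),\qquad
\dot x=-k(p)+\eta R_2(x),\qquad
\dot y=\Phi(p)-\lambda y,
\end{equation}
where $y\in\mathbb R^{n-1}$, $\lambda>0$, $f(0)=k(p_0)=0$, and $f',k'>0$. For
$\eta=0$ the energy $H=\int_0^xf+\int_{p_0}^pk$ is conserved. If $\{H=E\}$ is a
closed orbit, of period $T_E$, then the last equation has a unique periodic
solution $y_E$ along it. We write $\oint$ for an integral over one period of
this solution of \eqref{pert}, and set
\[
M(E)=\oint\big(k(p)R_1+f(x)R_2\big)\,dt .
\]

\begin{proposition}\label{p.pp}
Suppose that $\{H=E_0\}$ is a closed orbit, and that the vector field
\eqref{pert} is $C^2$ in $(p,x,y,\eta)$ near the corresponding periodic solution
and $\eta=0$. Then $M$ is $C^1$ near $E_0$. If $M(E_0)=0$ and $M'(E_0)<0$, then
\eqref{pert} has a stable wave for all small $\eta>0$, which tends to that
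periodic solution as $\eta\to0$.
\end{proposition}
\begin{proof}
Use the transversal section $\{x=0,\ p>p_0\}$, and start each $y_E$ on it. In
the coordinates $E=H$ and $\zeta=y-y_E(0)$ the return map is $C^2$. Hence it has
the form
\[
(E,\zeta)\mapsto\big(E+\eta N_1(E,\zeta,\eta),\
e^{-\lambda T_E}\zeta+\eta N_2(E,\zeta,\eta)\big)
\]
with $N_1,N_2$ of class $C^1$. Integrating $\dot H$ over one turn gives
$N_1(E,0,0)=M(E)$. Consider the equations $N_1=0$ and
$(e^{-\lambda T_E}-1)\zeta+\eta N_2=0$. At $(E_0,0,0)$ their Jacobian in
$(E,\zeta)$ is block triangular and invertible. The implicit function theorem
gives a fixed point $(E_0,0)+O(\eta)$, at which the return map has derivative
\[
\begin{bmatrix}1+\eta M'(E_0)+o(\eta)&O(\eta)\\
O(\eta)&e^{-\lambda T_{E_0}}\mathrm{Id}+O(\eta)\end{bmatrix}.
\]
One eigenvalue is $1+\eta M'(E_0)+o(\eta)$, and the others tend to
$e^{-\lambda T_{E_0}}<1$.
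\end{proof}

\subsection{Characterization of the stable rules}
From now on, $m(x)=1/(1+x)$ denotes the Monod response \cite{cs,ass}. Our main
result is the following.

\begin{theorem}\label{t.main}
Let $n\ge2$ and let $B$ satisfy A1. The following are equivalent:
\begin{enumerate}
\item[(i)] For all positive $c_s,\gamma,\alpha_i,u_i$ and all $g_i,h_i$ such that
A2--A4 hold, the endemic steady state of \eqref{fast} is globally
asymptotically stable.
\item[(ii)] $\partial(B_j/B_i)/\partial\beta_i\equiv0$ for all $i,j$.
\item[(iii)] $B$ has the form \eqref{ridge}.
\end{enumerate}
Moreover, suppose that (ii) fails at a point $\beta^*$ and that
$\gamma/c_s=B(\beta^*)$. Then, with $h_1=\dots=h_n=m$, there are $\alpha_i,u_i>0$
and smooth $g_i$ satisfying A3 for which \eqref{fast} has both a stable wave
and a locally exponentially stable endemic steady state.
\end{theorem}
\begin{proof}
If (ii) holds, then for all $j,l$,
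\[
\frac{\partial}{\partial\beta_l}\ln\frac{B_j}{B_1}
=\frac{\partial}{\partial\beta_l}\ln\frac{B_j}{B_l}
-\frac{\partial}{\partial\beta_l}\ln\frac{B_1}{B_l}=0 .
\]
So $\nabla B=B_1w$ for a constant positive vector $w$, and $B$ is constant on
each convex slice $\{w\cdot\beta=s\}$ of the orthant. This is (iii). If (iii)
holds, take $z_i=w_i\beta_i$ in Theorem~\ref{t.gas}. Then
$\partial F_i/\partial\beta_i=-\alpha_iw_ig_i'<0$, and (i) follows. It remains
to prove the last statement, which also shows that (i) implies (ii).

Relabel the loops so that (ii) fails at $\beta^*$ for $(i,j)=(1,2)$, and rescale
time so that $c_s=1$. With $e_1$ the first coordinate vector, define
\[
f(x)=B(\beta^*+xe_1)-\gamma,\qquad \chi(x)=\frac{B_2}{B_1}(\beta^*+xe_1),\qquad
\Gamma(x)=\int_0^xf'\chi .
\]
Then $f(0)=0$, $f'>0$ and $\chi'(0)\ne0$. Fix any $u>0$ with
\begin{equation}\label{usign}
\chi'(0)\,(1-u)>0 .
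\end{equation}
Let $\phi(p)=m(ue^p)$ and $U(p)=\ln\cosh(p/2)$, so that
$U'(p)=\frac12-m(e^p)$.

\emph{Step 1: the adaptation laws.} We will choose, in this order, $\delta>0$,
$\lambda>0$, a smooth function $G$ with $G'>0$, and $\eta>0$. Set
\[
u_1=1,\quad u_j=u\ \ (j\ge2),\qquad
\alpha_1=\delta^2,\quad\alpha_2=\eta,\quad\alpha_j=\eta^2\ \ (j\ge3).
\]
Write $\beta_1=\beta_1^*+x$ and $\beta_j=\beta_j^*+\alpha_jy_j$ for $j\ge2$. Near
the orbit to be constructed, prescribe
\begin{equation}\label{gs}
g_1(\beta_1^*+x)=\tfrac12+\eta\delta^{-2}G(x),\qquad
g_j(\beta_j^*+\alpha_jy_j)=\lambda y_j .
\end{equation}
Then \eqref{fast} becomes
\[
\dot p=f(x)+\eta\,\Gamma'(x)y_2+O(\eta^2),\qquad
\dot x=-\delta^2U'(p)-\eta G(x),\qquad \dot y_j=\phi(p)-\lambda y_j .
\]
This is a $C^2$ system of the form \eqref{pert}, with $H=\int_0^xf+\delta^2U(p)$.
Take $E_0=\delta^2U(1)$. For small $\delta$, the level $\{H=E_0\}$ is a closed
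orbit on which $|p|\le1$ and $x=O(\delta)$. Using $\delta^2U'(p)=-\dot x$ and
integrating by parts, we get $M=P-D$, where
\[
P(E)=\oint\Gamma(x)\,\dot y_2\,dt,\qquad D(E)=\oint G(x)\,\dot p\,dt .
\]
These are the energy supplied by the second loop and the energy dissipated by
the first.

\emph{Step 2: the second loop supplies energy.} On the level $E_0$, denote time
averages by a bar and time covariances by $\operatorname{Cov}_\delta$. The
function $\lambda y_2$ takes values in $(0,1)$, has mean $\bar\phi$, and has
derivative bounded by $\lambda$. Hence
$\dot y_2=\phi(p)-\lambda y_2\to\phi(p)-\bar\phi$ uniformly as $\lambda\to0$, and
\[
\lim_{\lambda\to0}P(E_0)/T_{E_0}=\operatorname{Cov}_\delta\big(\Gamma(x),\phi(p)\big).
\]
Since $\Gamma(x)=\chi(0)f(x)+\chi'(0)\int_0^xf+o(x^2)$, on this level we have,
uniformly as $\delta\to0$,
\[
\Gamma(x)=\chi(0)\,\dot p+\chi'(0)\,\delta^2\big(U(1)-U(p)\big)+o(\delta^2).
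\]
The covariance of $\dot p$ with any function of $p$ is zero. Therefore
\begin{equation}\label{cov}
\operatorname{Cov}_\delta\big(\Gamma(x),\phi(p)\big)
=-\delta^2\chi'(0)\operatorname{Cov}_\delta\big(U(p),\phi(p)\big)+o(\delta^2).
\end{equation}
In the variables $(p,x/\delta)$ and the time $\delta t$, the orbit and its period
converge to those of $p''=-f'(0)U'(p)$ with amplitude one. So the covariance on
the right of \eqref{cov} converges to the covariance along this limit orbit.
There $p$ is symmetrically distributed and $U$ is even, so $\phi$ can be
replaced by its even part
\[
\frac{\phi(p)+\phi(-p)}2=\frac12+\frac{1-u^2}{2(1+u^2+2u\cosh p)} .
\]
This is strictly increasing in $|p|$ if $u>1$ and strictly decreasing if $u<1$,
while $U$ is strictly increasing in $|p|$. By Chebyshev's covariance inequality,
the limit is nonzero and has the sign of $u-1$. By \eqref{usign}, the expression
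\eqref{cov} is positive for small $\delta$. Fix such a $\delta$, and then fix
$\lambda$ so small that $P(E_0)>0$.

\emph{Step 3: the first loop selects the amplitude.} The function $P$ does not
depend on $G$. By Green's theorem, $D(E)=\iint_{H\le E}G'(x)\,dx\,dp$. The coarea
formula and an integration by parts give, respectively,
\[
D'(E)=\oint G'(x)\,dt,\qquad D(E)=\delta^2\oint p\,U'(p)\,G'(x)\,dt .
\]
Take $G(x)=\kappa(e^{\nu x}-1)$ with $\kappa,\nu>0$. Then $D(E_0)/D'(E_0)$ is
the average of $\delta^2pU'(p)$ with weight $e^{\nu x(t)}$. It is positive and
independent of $\kappa$. It tends to zero as $\nu\to\infty$, because $p=0$ at the
point of the orbit where $x$ is largest. Choose $\nu$ so that $D'/D>P'/P$ at
$E_0$, and then choose $\kappa$ so that $D(E_0)=P(E_0)$. Now $M(E_0)=0$ and
$M'(E_0)<0$, so Proposition~\ref{p.pp} gives a stable wave for small $\eta>0$.

\emph{Step 4: admissibility.} The limit orbit has $\beta_1^*+x>0$ and $y_j>0$.
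For small fixed $\eta$, it is therefore enough to impose \eqref{gs} on compact
subintervals of $(0,\infty)$ where these formulas are positive and have positive
derivatives. They extend to smooth functions satisfying A3.
Proposition~\ref{p.local} supplies the endemic steady state.
\end{proof}

By \eqref{usign}, the ratio $u_2/u_1$ can be as close to one as we like, provided
that it lies on the correct side of one. For the product
$B=\beta_1\cdots\beta_n$, condition (ii) fails everywhere, so suitable
adaptation laws give waves for every value of $\gamma/c_s$.

\section{Monod-type Inhibition and Power Means}
The waves of Theorem~\ref{t.main} use nonlinear relaxations. We now ask whether
waves can occur with the laws that are fitted to data in \cite{ass}, namely
\begin{equation}\label{monod}
\dot\beta_i=-\alpha_i\Big(\beta_i-\frac{K_i}{1+u_iI}\Big).
\end{equation}
Given positive weights with sum one, consider the power means
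\begin{equation}\label{mean}
B(\beta)=\Big(\sum_iw_i\beta_i^r\Big)^{1/r}\quad(r\ne0),\qquad
B(\beta)=\prod_i\beta_i^{w_i}\quad(r=0).
\end{equation}
The additive, multiplicative and harmonic rules correspond to $r=1,0,-1$.

\begin{theorem}\label{t.mean}
Consider \eqref{fast} with $n\ge2$, $g_i(\beta_i)=\beta_i$, and $B$ given by
\eqref{mean}. Fix any weights and any $c_s,\gamma>0$.
\begin{enumerate}
\item[(a)] If $0\le r\le1$, the endemic steady state is globally asymptotically
stable for all $\alpha_i,u_i,h_i$ such that A2 and A4 hold.
\item[(b)] If $r<0$ or $r>3$, there is a nonempty open set of parameters
$(\alpha_i,K_i,u_i)$ in \eqref{monod} for which a stable wave coexists with the
locally exponentially stable endemic steady state.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Theorem~\ref{t.gas} with $z_i'=w_i\beta_i^{r-1}$. We have
\[
\partial F_i/\partial\beta_i
=\alpha_iw_i\beta_i^{r-2}\big((r-1)\phi_i(p)-r\beta_i\big)<0 .
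\]
For (b), it is enough to find one stable wave, since stable waves persist and
Proposition~\ref{p.local} applies. Rescaling time and the $\beta_i$ preserves the
form \eqref{monod}, so we may assume that $\dot p=(\sum_i\beta_i^r)^{1/r}-1$.

\emph{Step 1: reduction to two signs.} Let $a\in(0,1)$ and
$u,\lambda,\mu,\eta>0$. Set
\[
(\alpha_1,K_1,u_1)=(\eta^2,\,1/a,\,1),\qquad
(\alpha_j,K_j,u_j)=\Big(\eta\lambda,\ \big(\tfrac{\mu\eta^2}{n-1}\big)^{1/r},\ u\Big)
\quad(j\ge2).
\]
Write $\beta_1=1+\eta x$ and $\beta_j=K_jy_j$. In the time $\tau=\eta t$,
\begin{gather*}
p'=x+\frac{\eta\mu}{r(n-1)}\sum_{j\ge2}y_j^r+O(\eta^2),\\
x'=\frac{m(e^p)}a-1-\eta x,\qquad y_j'=\lambda\big(m(ue^p)-y_j\big).
\end{gather*}
For positive $y_j$ this field extends analytically across $\eta=0$, and it has
the form \eqref{pert}. Every level $E>0$ is a closed orbit, along which all the
periodic solutions $y_j$ equal the same positive function $y$. Thus
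\[
M=\mu P-A,\qquad P(E)=\oint x\,y^{r-1}y'\,d\tau,\qquad
A(E)=\oint x^2\,d\tau>0 .
\]
Suppose that we can choose $a,u,\lambda$ and $E_1<E_2$ with
\begin{equation}\label{signs}
P(E_1)>0>P(E_2).
\end{equation}
Apply the mean value theorem to $Q=P/A$ between $E_1$ and the first zero of $Q$
above $E_1$. This gives $E_0$ with $Q(E_0)>0>Q'(E_0)$. For $\mu=1/Q(E_0)$, the
function $M=A(\mu Q-1)$ satisfies the hypotheses of Proposition~\ref{p.pp}. So it
remains to arrange \eqref{signs}.

\emph{Step 2: large amplitudes.} At large amplitudes a Monod response acts as a
switch. For $\theta\in\mathbb R$ and $\Lambda,L>0$, put
\[
u=e^{-L^2\theta},\quad\lambda=\Lambda/L,\qquad p=L^2q,\quad x=L\xi,\quad\tau=Ls .
\]
The unperturbed equations become
\[
q_s=\xi,\qquad \xi_s=a^{-1}m(e^{L^2q})-1,\qquad
y_s=\Lambda\big(m(e^{L^2(q-\theta)})-y\big).
\]
Consider the orbit through $(q,\xi)=(0,v)$, whose energy increases with $v>0$.
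As $L\to\infty$, the force stays bounded and converges to
$a^{-1}\mathbf 1_{q<0}-1$, uniformly outside any neighborhood of $q=0$. The
orbit crosses $q=0$ with speed $v$. Hence the orbit and its period converge to
those of $q_{ss}=a^{-1}\mathbf 1_{q<0}-1$.

The limit orbit has half-period $\ell=v/(1-a)$ and spends the fraction $a$ of
its time in $\{q<0\}$. Put its minimum at $s=0$ and reuse the letter $t$ for
$s/\ell\in[-1,1]$. For $b\in(0,1)$, let $Z_b$ be the odd function with
$Z_b'=\mathbf 1_{|t|<b}-b$, that is,
\[
Z_b(t)=(1-b)t\ \text{ on }[0,b],\qquad Z_b(t)=b(1-t)\ \text{ on }[b,1].
\]
Then $\xi=(\ell/a)Z_a(t)$ and $q=v^2q_1(t)$. Here $q_1$ is even, independent of
$v$, strictly increasing on $[0,1]$, and zero at $a$.

Suppose that $\theta=v^2q_1(b)$ with $b\in(0,1)$, so that $q<\theta$ exactly when
$|t|<b$. By variation of constants and dominated convergence, $y$ converges
uniformly to the positive $2$-periodic solution of
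\[
y_t=\sigma(\mathbf 1_{|t|<b}-y),\qquad \sigma=\Lambda\ell .
\]
Consequently $P/L$ converges to
$P_\infty=(\ell/a)\int_{-1}^1Z_a\,y^{r-1}y_t\,dt$.

\emph{Step 3: slow adaptation.} This periodic solution has mean $b$ and
derivative $O(\sigma)$. Substituting in its equation twice, we find as
$\sigma\to0$ that
\[
y=b+\sigma Z_b+O(\sigma^2),\qquad y_t=\sigma Z_b'-\sigma^2Z_b+O(\sigma^3).
\]
Since $Z_aZ_b'$ is odd, it follows that
\begin{equation}\label{pinf}
P_\infty=\frac{2\ell}a\,b^{r-2}\sigma^2\big(C(a,b)+O(\sigma)\big),\qquad
C(a,b)=\int_0^1Z_aZ_b\big((r-1)Z_b'-b\big)\,dt .
\end{equation}
To evaluate $C$, use $\int_0^1Z_aZ_bZ_b'=-\frac12\int_0^1Z_a'Z_b^2$ together with
\[
\int_0^1Z_b^2=\frac{b^2(1-b)^2}3,\qquad
\int_0^1Z_aZ_b=\frac{b(1-a)(2a-a^2-b^2)}6\quad(b\le a).
\]
The result is
\[
6\,C(a,b)=
\begin{cases}
b^2(1-a)\big\{(1-r)\big[(1-b)^2-(1-a)^2\big]-(2a-a^2-b^2)\big\},& b\le a,\\[3pt]
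a(1-b)\big\{(r-1)(1-b)(b^2-a^2)-b(2b-b^2-a^2)\big\},& b\ge a .
\end{cases}
\]
In particular $C(a,a)<0$ for every $r$. The first expression in braces tends to
$-r$ as $(a,b)\to(1,0)$. For $a=b^2$, the second equals $(r-3)b^2+O(b^3)$ as
$b\to0$. Hence, if $r<0$ or $r>3$, there are $a,b_1\in(0,1)$ with $C(a,b_1)>0$.

\emph{Step 4: choice of the parameters.} Fix these $a,b_1$, and put $v_1=1$ and
$\theta=q_1(b_1)$. As $v\to\infty$, the solution $b$ of $q_1(b)=\theta/v^2$ tends
to $a$. So there is $v_2>1$ whose corresponding $b_2$ has $C(a,b_2)<0$. By
\eqref{pinf}, for small $\Lambda$ the quantity $P_\infty$ is positive at $v_1$
and negative at $v_2$. Fix such a $\Lambda$. By Step 2, \eqref{signs} holds for
large $L$.
\end{proof}

\section{Discussion}
\subsection{Groups versus layers of protection}
Heterogeneity alone does not destabilize the plateau. If group $i$ has $S_i$
susceptibles and $\dot I=(\sum_ic_iS_i\beta_i-\gamma)I$, then the rule is
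additive for every frozen value of the $S_i$, and Theorem~\ref{t.main} gives
global stability. Layers of protection are more delicate. For
$B=\beta_1\cdots\beta_n$, condition \eqref{cond} with $z_i=\ln\beta_i$ holds
whenever each $g_i(\beta_i)/\beta_i$ is nondecreasing. So linear and convex
relaxations are stable, while Theorem~\ref{t.main} shows that some other
relaxations are not.

\subsection{Integral control and population size}
The integral action described in \cite{ass} survives on a wave in averaged form.
Since $p$ is periodic, the mean of $B(\beta)$ is exactly $\gamma/c_s$. The
symmetry behind fold-change detection survives as well, since multiplying all
the $u_i$ by a common factor only translates $p$. A uniform increase in vigilance
therefore lowers the plateau and the wave in the same proportion, without
changing the period or the stability of the wave.

In the full model \eqref{full}, the depletion of susceptibles rules out exact
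periodicity. By continuous dependence on $\varepsilon$, however, a solution
started on a wave follows it for any prescribed number of periods if the
population is large enough.

\subsection{Limitations and extensions}
Our waves are constructed by perturbation, with widely separated parameters. We
do not claim that they occur at parameter values fitted to data, or that an
outbreak starting from a few cases enters their basin of attraction.
Theorem~\ref{t.main} is a complete answer when the relaxations are arbitrary.
For linear relaxations, Theorem~\ref{t.mean} is complete for power means with
$r\le1$, but it does not decide the range $1<r\le3$.

\end{document}
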